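\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\clause}[2]{#1 \mathrel{:\!\!-} #2}
\newcommand{\PC}{P_{\sqcup C}}
\newcommand{\Ind}[1]{\mathit{Ind}(#1)}
\newcommand{\Gen}{\mathit{Gen}(P,C)}
\newcommand{\gsol}[1]{\mathsf{gsol}(#1)}
\newcommand{\Eq}{E^{A=A'}}
\newcommand{\sem}[3]{{}\vdash_{\PC}\langle #1\,\Box\,#2\rangle\Rightarrow #3}
\newcommand{\cosem}[4]{#1\vdash_{\langle P,C\rangle}\langle #2\,\Box\,#3\rangle\Rightarrow #4}
\newcommand{\mainsem}[2]{{}\vdash_{\langle P,C\rangle}#1\Rightarrow #2}
\newcommand{\rn}[1]{\textup{(#1)}}
\newcommand{\Rule}[3]{\text{\scriptsize(#1)}\ \dfrac{#2}{#3}}
\newcommand{\der}{\nabla}
\newcommand{\often}{\mathtt{often}}
\newcommand{\ca}{\mathtt{a}}
\newcommand{\cb}{\mathtt{b}}

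\title{A Direct Soundness Proof for\\ Coinductive Logic Programming with Co-Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the soundness theorem of Ancona, Dagnino and Zucca for definite logic programs with \emph{co-facts}: every ground solution of an answer computed by their big-step operational semantics makes the goal true in the declarative semantics. Earlier proofs either transform derivations to eliminate a coinductive hypothesis, or go through an auxiliary inference system and a theorem on regular coinduction. Neither is needed. The atoms resolved against program clauses in the coinductive part of a derivation, instantiated by the solution, already form a co-model of the required kind. Besides two immediate properties of the rules, checking this takes a single induction. No external result is used, not even soundness of SLD resolution. The co-model is finite, and the same argument applies to co-clauses.
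\end{abstract}

\section{Introduction}\label{sect:intro}

In coinductive logic programming \cite{SimonEtAl06,AnconaDovier15}, both terms and proof trees may be infinite. Ancona, Dagnino and Zucca \cite{CoFacts} added \emph{co-facts}, by which a programmer says which infinite proof trees are acceptable. A familiar use is to express that an element occurs infinitely often in a list. The following program does so with one clause and one co-fact, the latter marked by a leading dot.
\begin{verbatim}
    often(X,[_|L]) :- often(X,L).
    .often(X,[X|_])
\end{verbatim}
Read inductively, the clause proves nothing. Read coinductively, it proves $\often(x,l)$ for every $x$ and every infinite list $l$. With the co-fact, an infinite proof tree is accepted only if each of its nodes also has a finite proof, in which the co-fact may serve as a fact. Here this means that $x$ occurs in every suffix of $l$, as intended.

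The operational semantics of \cite{CoFacts} records the atoms under resolution as \emph{coinductive hypotheses}. An atom which unifies with one of them may be accepted, provided that it also succeeds by ordinary SLD resolution with the co-facts added to the program. The main theorem of \cite{CoFacts} is that this procedure is sound.

The difficulty in proving it is that a subderivation relies on hypotheses which are justified outside it. The original proof shows that the set of \emph{all} ground instances of computed answers is a co-model. This requires turning a subderivation into a derivation without hypotheses, by grafting renamed copies of the enclosing derivation and checking that the equations remain solvable. Altogether it takes three auxiliary theorems, four lemmas and two corollaries. A later and more modular proof \cite{DagninoEtAl20}, the simplest we know of, relates the operational semantics to an inference system on ground atoms with circular hypotheses. It then applies a general theorem \cite{Dagnino21} which says that such a system characterizes the judgments with an acceptable regular proof tree.

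In this paper we take the co-model from the given derivation itself. We fix a solution of the final equations, and apply it to all the atoms which become coinductive hypotheses anywhere in the derivation. Because this set is chosen once, for the whole derivation, a hypothesis is accounted for wherever it is used, and never has to be eliminated. In fact, the statement we prove by induction does not mention the current hypotheses at all. The argument builds no new derivation, proof tree or inference system. For resolution without co-facts, the underlying observation was made informally by Li \cite{Li17}.

Sect.~\ref{sect:cofacts} recalls the declarative semantics. Sect.~\ref{sect:big-step} recalls the operational semantics, illustrates the idea on the program above, and proves soundness. Sect.~\ref{sect:conclu} compares the proof with earlier work.

\section{Co-facts}\label{sect:cofacts}

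The definitions in this section are those of \cite{CoFacts}.

Fix a first-order signature. \emph{Terms} and \emph{atoms} are finite or infinite trees over it, and are \emph{ground} when no variable occurs in them. A \emph{goal} $G$ is a finite sequence of finite atoms, and $\varepsilon$ is the empty goal. A \emph{(definite) clause} $\clause{A}{G}$ consists of a finite atom $A$, its head, and a goal $G$, its body; it is a \emph{fact} if the body is empty. A \emph{program} is a set of clauses. A \emph{substitution} $\theta$ maps finitely many variables to terms, and is \emph{ground} if these terms are. For a set of atoms $X$, the notation $G\theta\subseteq X$ means that $A\theta\in X$ for each atom $A$ of $G$.

\paragraph{Models and co-models}
For a program $P$ and a set $X$ of (finite or infinite) ground atoms, let
\[
T_P(X)=\{A\mid \clause{A}{B_1,\dots,B_n}\text{ is a ground instance of a clause of }P,\ \ B_1,\dots,B_n\in X\},
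\]
where instances may contain infinite terms. Renaming the variables of a clause does not change its ground instances. The set $X$ is a \emph{model} of $P$ if $T_P(X)\subseteq X$, and a \emph{co-model} of $P$ if $X\subseteq T_P(X)$. Since $T_P$ is monotone, intersections of models are models, and unions of co-models are co-models. The least model is written $\Ind{P}$.

\paragraph{Declarative semantics}
Let $C$ be a set of finite atoms, called \emph{co-facts}, and let $\PC$ be $P$ together with the elements of $C$ as facts. The \emph{semantics of $P$ generated by $C$} is the largest co-model of $P$ inside $\Ind{\PC}$:
\[
\Gen=\bigcup\{X\mid X\subseteq\Ind{\PC}\text{ and }X\subseteq T_P(X)\}.
\]
The two conditions on $X$ are called \emph{boundedness} and \emph{consistency}. By definition, a set which satisfies both is included in $\Gen$. This is the \emph{bounded coinduction principle} of \cite{Coaxioms,CoFacts}.

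\section{Big-step operational semantics}\label{sect:big-step}

Let $E$ range over finite sets of equations between finite terms. We write $\gsol{E}$ for the set of ground substitutions $\theta$ which are defined on all the variables of $E$ and satisfy $s\theta=t\theta$ for each equation $s=t$ in $E$. For finite atoms $A=p(s_1,\dots,s_n)$ and $A'=p(t_1,\dots,t_n)$, let $\Eq=\{s_1=t_1,\dots,s_n=t_n\}$. This notation presupposes that the two atoms have the same predicate symbol.

The judgment $\mainsem{G}{E}$ says that the goal $G$ succeeds with answer $E$. It is defined inductively in Fig.~\ref{fig:opsem}, through two further kinds of judgment:
\begin{itemize}
\item \emph{coinductive judgments} $\cosem{S}{G}{E_1}{E_2}$, where $S$ is a set of finite atoms, the \emph{coinductive hypotheses};
\item \emph{SLD judgments} $\sem{G}{E_1}{E_2}$, for ordinary resolution in $\PC$.
\end{itemize}
In both, $G$ is the \emph{goal}, $E_1$ the \emph{input} and $E_2$ the \emph{output}. The rules are those of \cite[Fig.~1]{CoFacts}. The first two are written here for $\PC$, the only program on which the others invoke them. A \emph{derivation} is a finite tree of rule applications.

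\begin{figure}[t]
\small
\[
\begin{array}{l}
\Rule{empty}{}{\sem{\varepsilon}{E}{E}}
\\[4ex]
\Rule{step}
{\sem{G'}{E_1\cup\Eq}{E_2}\qquad\sem{G_1,G_2}{E_2}{E_3}}
{\sem{G_1,A,G_2}{E_1}{E_3}}
\quad \clause{A'}{G'}\text{ from }\PC
\\[4ex]
\Rule{co-empty}{}{\cosem{S}{\varepsilon}{E}{E}}
\\[4ex]
\Rule{co-step}
{\cosem{S\cup\{A\}}{G'}{E_1\cup\Eq}{E_2}\qquad\cosem{S}{G_1,G_2}{E_2}{E_3}}
{\cosem{S}{G_1,A,G_2}{E_1}{E_3}}
\quad \clause{A'}{G'}\text{ from }P
\\[4ex]
\Rule{co-hyp}
{\sem{A}{E_1\cup\Eq}{E_2}\qquad\cosem{S}{G_1,G_2}{E_2}{E_3}}
{\cosem{S}{G_1,A,G_2}{E_1}{E_3}}
\quad A'\in S
\\[4ex]
\Rule{main}{\cosem{\emptyset}{G}{\emptyset}{E}}{\mainsem{G}{E}}
\end{array}
\]
\caption{The operational semantics of \cite{CoFacts}. A clause \emph{from} a program is one of its clauses, renamed with fresh variables. Rules \rn{step}, \rn{co-step} and \rn{co-hyp} also require $E_1\cup\Eq$ to be solvable.}\label{fig:opsem}
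\end{figure}

In \rn{step}, \rn{co-step} and \rn{co-hyp}, we call $A$ the \emph{selected} atom. An atom is \emph{expanded} in a derivation if some application of \rn{co-step} in that derivation selects it. Two properties can be read off the rules.
\begin{description}
\item[(P1)] \emph{Every equation in a derivation of a coinductive or SLD judgment belongs to the output of that judgment.} This is clear for \rn{empty} and \rn{co-empty}. For the rules with two premises, by induction, the equations of the first subderivation (which include $E_1\cup\Eq$) belong to $E_2$, and those of the second (which include $E_2$) belong to $E_3$.
\item[(P2)] \emph{If the root of a derivation has no coinductive hypotheses, then every coinductive hypothesis in the derivation is expanded in it.} Indeed, going from a conclusion to a premise, only \rn{co-step} adds a hypothesis, and it adds its selected atom.
\end{description}

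\paragraph{A derivation example}
Take the program of Sect.~\ref{sect:intro} and the goal $A_0=\often(\ca,[\cb,\ca|L])$. The table lists the rule applications which select an atom in one successful derivation.
\[
\begin{array}{llll}
\text{rule}&\text{selected atom}&\text{unified with}&\text{new equations}\\ \hline
\rn{co-step}&A_0&\text{the clause}&\ca=X_1,\ \ [\cb,\ca|L]=[Y_1|L_1]\\
\rn{co-step}&A_1=\often(X_1,L_1)&\text{the clause}&X_1=X_2,\ \ L_1=[Y_2|L_2]\\
\rn{co-hyp}&A_2=\often(X_2,L_2)&\text{the hypothesis }A_0&X_2=\ca,\ \ L_2=[\cb,\ca|L]\\
\rn{step}&A_2&\text{the clause}&X_2=X_3,\ \ L_2=[Y_3|L_3]\\
\rn{step}&\often(X_3,L_3)&\text{the co-fact}&X_3=X_4,\ \ L_3=[X_4|L_4]
\end{array}
\]
A ground solution $\theta$ of all these equations maps $L$ to the infinite list $l=[\cb,\ca,\cb,\ca,\dots]$. The expanded atoms are $A_0$ and $A_1$, and their instances are $A_0\theta=\often(\ca,l)$ and $A_1\theta=\often(\ca,[\ca|l])$. The first two rows give the ground clauses $\clause{A_0\theta}{A_1\theta}$ and $\clause{A_1\theta}{A_2\theta}$, and the third gives $A_2\theta=A_0\theta$. So $\{A_0\theta,A_1\theta\}$ is consistent. Reading the table from the bottom up shows that it is bounded too. The general proof follows the same pattern.

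\paragraph{Soundness proof}
The following is Theorem~3.1 of \cite{CoFacts}.

\begin{theorem}[Soundness]\label{theo:soundness}
Let $P$ be a program and $C$ a set of co-facts. If $\mainsem{G}{E}$ and $\theta\in\gsol{E}$, then $G\theta\subseteq\Gen$.
\end{theorem}

We give the main argument first, and then the one lemma it uses. For both, fix $\theta\in\gsol{E}$ and a derivation $\der$ of $\cosem{\emptyset}{G}{\emptyset}{E}$, the premise of \rn{main}. Set
\[
I=\Ind{\PC},\qquad\qquad K=I\cap\{A\theta\mid A\text{ is expanded in }\der\}.
\]
By (P1), each application of \rn{step}, \rn{co-step} or \rn{co-hyp} in $\der$ has $\Eq\subseteq E$. Hence, for each such application,
\begin{equation}\label{eq:same}
A\theta\text{ and }A'\theta\text{ are the same ground atom.}\tag{$*$}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:soundness}]
By Lemma~\ref{lemma:goals} below, $\theta$ maps the goal of every coinductive judgment of $\der$ into $K$. In particular $G\theta\subseteq K$, so it suffices to check the two conditions for $K\subseteq\Gen$.
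\begin{description}
\item[Boundedness] $K\subseteq I$ by definition.
\item[Consistency] An element of $K$ has the form $A\theta$, where $A$ is selected by an application of \rn{co-step} in $\der$, say with the clause $\clause{A'}{G'}$ from $P$. The first premise of this application is a coinductive judgment with goal $G'$, so $G'\theta\subseteq K$. By \eqref{eq:same}, $A\theta=A'\theta\in T_P(K)$.\qedhere
\end{description}
\end{proof}

\begin{lemma}\label{lemma:goals}
If $F$ is the goal of a judgment of $\der$, then $F\theta\subseteq I$. If the judgment is coinductive, then moreover $F\theta\subseteq K$.
\end{lemma}

\begin{proof}
By induction on the subderivation of $\der$ rooted at the judgment, with $\theta$, $I$ and $K$ fixed. For \rn{empty} and \rn{co-empty} there is nothing to prove. In the other rules $F=G_1,A,G_2$, and the second premise has goal $G_1,G_2$ and is of the same kind as the conclusion. By the inductive hypothesis for that premise, only $A$ remains to be considered.
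\begin{description}
\item[\rn{step}, \rn{co-step}] The inductive hypothesis for the first premise gives $G'\theta\subseteq I$. Thus, by \eqref{eq:same}, $\clause{A\theta}{G'\theta}$ is a ground instance of a clause of $\PC$ with body in $I$. Since $I$ is a model of $\PC$, we get $A\theta\in I$. In the case of \rn{co-step}, $A$ is expanded, so $A\theta\in K$.
\item[\rn{co-hyp}] The inductive hypothesis for the first premise gives $A\theta\in I$. The atom $A'$ is a coinductive hypothesis, so it is expanded by (P2). By \eqref{eq:same}, $A\theta=A'\theta\in K$.\qedhere
\end{description}
\end{proof}

This completes the proof of soundness. There is no circularity in the case \rn{co-hyp}: it only shows that an atom \emph{belongs} to $K$. That the members of $K$ follow from $K$ by clauses of $P$ is checked once the induction is over.

The same proof gives a stronger statement. Let $C$ be a set of arbitrary definite clauses, called \emph{co-clauses}, and read $\PC$ as $P\cup C$ in all the definitions.

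\begin{corollary}\label{cor:finite}
Let $P$ be a program and $C$ a set of co-clauses. Suppose that $\cosem{\emptyset}{G}{E_0}{E}$ has a derivation with $n$ applications of \rn{co-step}, and let $\theta\in\gsol{E}$. Then $\theta\in\gsol{E_0}$, and $P$ has a co-model $K$ with at most $n$ elements such that $G\theta\subseteq K\subseteq\Ind{\PC}$.
\end{corollary}

\begin{proof}
By (P1), $E_0\subseteq E$. The proofs above use neither that the elements of $C$ are facts, nor that the input of the root of $\der$ is empty. At most $n$ atoms are expanded, so $|K|\le n$.
\end{proof}

\section{Conclusion}\label{sect:conclu}

We have proved the soundness theorem of \cite{CoFacts} by showing that a successful derivation, instantiated by a solution of its answer, contains its own bounded co-model. Soundness of the SLD subderivations, boundedness of the coinductive goals, and the inclusion needed for consistency all come from one induction.

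The proof in \cite{CoFacts} uses the same coinduction principle, but applies it to a set defined by derivability without hypotheses. Membership in that set must be shown by constructing a derivation, which is what calls for lemmas on adding, removing and replacing equations and hypotheses. Membership in $K$ is checked on the derivation at hand.

The closest later work is that of Dagnino, Ancona and Zucca \cite{DagninoEtAl20}, who treat co-clauses, with the two kinds of judgment merged into one. They prove soundness and completeness with respect to the declarative semantics restricted to finite co-models. Up to presentation and the explicit bound on $|K|$, Corollary~\ref{cor:finite} is the soundness half of their result, so the statement is due to them. Their route has two stages: from derivations to the inference system with circular hypotheses, and from there to the declarative semantics by the theorem of \cite{Dagnino21}. Lemma~\ref{lemma:goals} is a single pass over the derivation, comparable to the first stage alone, and what remains after it is the definition of $\Gen$. On the other hand, their route also gives completeness, which we do not address.

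For co-SLD resolution without co-facts, soundness is due to Simon et al.\ \cite{Simon06,SimonEtAl06}. Ancona and Dovier \cite{AnconaDovier15} prove it by unfolding a derivation into an infinite one and appealing to the results of Jaffar and Stuckey \cite{JaffarStuckey86}. The idea that the goals visited by a cycle-detecting search form a consistent set is well known. It underlies, for example, the algorithms for recursive subtyping explained by Gapeyev, Levin and Pierce \cite{GapeyevEtAl02}. Li \cite[Example~10.1]{Li17} works it out for one co-SLD refutation, and remarks that the reasoning applies in general. Our contribution is to carry this idea through for the non-ground rules with co-facts, where the bound must be established as well. The case \rn{step} of Lemma~\ref{lemma:goals} is the classical soundness argument for SLD resolution \cite{Lloyd87}.

Finally, the proof never uses freshness of the renamed variables. It uses the condition $A'\in S$ of \rn{co-hyp} only to know that $A'$ is expanded \emph{somewhere} in the derivation. Soundness therefore persists if \rn{co-hyp} may use any atom expanded in the same successful derivation, for instance in a branch which is already completed. We leave open how much an interpreter would gain from sharing hypotheses in this way.

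\end{document}
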